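\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\step}[1]{\par\medskip\noindent\textbf{\textit{Step #1.}}}

\begin{document}
\title{On the Number of Representations of Coxian Phase-Type Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $n$ phases of a Coxian model can often be reordered without changing the distribution of the time to absorption. Each feasible ordering is a global mode of the likelihood and describes a different mechanism. We determine how many there are when the rates of the phases are drawn independently from a fixed law. With high probability there are at least $e^{-Cn}n!$, and their number undergoes a sharp transition. If the geometric mean of the progression rates exceeds an explicit measure of the spread of the total rates, the feasible fraction of the $n!$ orderings lies between two negative powers of $n$. Below this threshold, under mild conditions, the fraction is exponentially or stretched-exponentially small. We also show that the population likelihood has no other regular interior stationary points, and we list all representations in $O(n)$ operations each.

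\smallskip\noindent\textbf{Keywords.} Coxian distribution; Identifiability; Likelihood modes; Logarithmic potential; Random permutations.
\end{abstract}

\section{Introduction}

In a Coxian phase-type model of order $n$ ($n$-CPH; Cox, 1955), an individual enters the first of $n$ latent phases. From phase $k$ it moves on at rate $\lambda_k$ or is absorbed at rate $\mu_k$, and only the time to absorption is observed. The total rate of the phase is $r_k=\lambda_k+\mu_k$, and its mean length of stay (LoS) is $1/r_k$. In healthcare the phases are read as stages of treatment or disease, so their order matters.

The data need not determine this order. O'Cinneide (1989) and Telek and Horv\'ath (2007) studied when two phase-type representations are equivalent. Cumani (1982) showed that a faster phase can always be moved ahead of a slower neighbour. He and Zhang (2006, 2008) computed bidiagonal representations with prescribed rates and gave conditions for them to be Markovian. Rizk, Burke and Walsh (2019) posed the problem of finding every representation of a fitted Coxian distribution. They showed that, in the non-redundant case, equivalent representations have the same total rates, and they proposed testing the $n!$ orderings one at a time. Their examples, with three and four phases, show that some orderings can fail.

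This leaves open how severe the non-uniqueness is. If few orderings were typically feasible, an expert could inspect them and choose one. To our knowledge, the only general source of feasible orderings has been Cumani's move. It generates an interval in the weak Bruhat order. For phases in random order, the expected size of this interval is $(n!)^{1/2+o(1)}$ (Boretsky et al., 2026).

We show that the true number $N_n$ of representations is much larger, and that it has a threshold. Let the pairs $(\lambda_k,\mu_k)$ be independent copies of $(\lambda,\mu)$, and let $r=\lambda+\mu$ have support $[a,b]$. Then $N_n\ge e^{-Cn}n!$ with high probability. If
\[
E\log\lambda>\max_{a\le x\le b}E\log|r-x|,
\]
then $N_n=n!/n^{\Theta(1)}$. Thus, of the roughly $n\log_2n$ bits needed to specify the order of the phases, exact knowledge of the distribution saves only $\Theta(\log n)$. If the inequality is reversed then, under a mild condition on the law of $r$, the ratio $N_n/n!$ is smaller than every power of $n$.

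Section 2 describes the feasible orderings and relates them to the likelihood. Section 3 states and proves the main result, Theorem~\ref{main}. Section 4 gives an algorithm which visits only feasible orderings, and Section 5 concludes.

\section{Coxian phase-type distributions}

\subsection{Background}

We use three known tools. The symbol $\oint$ denotes an integral around all poles of the integrand, divided by $2\pi\ii$. For a polynomial $R$ and real nodes $z_0,\dots,z_m$, the Hermite--Genocchi formula states that
\begin{equation}\label{HG}
\oint\frac{R(s)\,ds}{\prod_{i=0}^m(s-z_i)}=\frac{E\,R^{(m)}(Z)}{m!},\qquad Z=\sum_i t_iz_i,
\end{equation}
where $(t_0,\dots,t_m)$ is uniform on the probability simplex. In particular, the integral is non-negative if $R$ is monic and real-rooted and no root exceeds any node.

If $X_i$ are independent centred vectors of norm at most $B$ in a separable Hilbert space, then (Pinelis, 1994)
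\begin{equation}\label{pin}
\Pr\Big(\max_{j\le d}\Big\|\sum_{i\le j}X_i\Big\|\ge t\Big)\le2e^{-t^2/(2dB^2)}.
\end{equation}

The third tool is a barrier estimate of Marcus, Spielman and Srivastava (2022). We include its short proof.

\begin{lemma}\label{barrier}
Let $R$ be monic, real-rooted and non-constant. If $z$ exceeds its roots and $0<p\le R(z)/R'(z)$, then $R^{(m)}\ge0$ on $[z-mp,\infty)$ for every $m\ge0$.
\end{lemma}

\begin{proof}
Degree one is immediate. In higher degree, $z-p$ exceeds the roots, and $g=R/R'$ is concave to their right. Hence $g(z-p)\ge p\{1-g'(z-p)\}$. As $1-g'=gR''/R'$, we get $p\le R'(z-p)/R''(z-p)$. Now apply induction to $R'$.
\end{proof}

\subsection{The model}

For $A\subseteq\{1,\dots,n\}$ put $P_A(s)=\prod_{i\in A}(s+r_i)$, and let $P_j=P_{\{1,\dots,j\}}$. With $\lambda_n=0$, the Laplace transform of the density $f$ is
\begin{equation}\label{LT}
f^*(s)=\sum_{j=0}^{n-1}\frac{w_j}{P_{j+1}(s)},\qquad w_j=\lambda_1\cdots\lambda_j\mu_{j+1}.
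\end{equation}
Conversely, any such expansion with $w_j\ge0$, $w_{n-1}>0$ and $f^*(0)=1$ comes from exactly one $n$-CPH model with these total rates. Its exit probabilities are $\pi_k=w_{k-1}/(r_1\cdots r_k)$, and $\mu_k=r_k\pi_k/(\pi_k+\dots+\pi_n)$.

We call the model \emph{regular} if the $r_i$ are distinct and $f^*(s)=\sum_ic_i/(s+r_i)$ with every $c_i\ne0$. Every $n$-CPH representation of $f$ then has total rates $r_{\sigma(1)},\dots,r_{\sigma(n)}$ for some ordering $\sigma$. An ordering which occurs is \emph{feasible}. Its \emph{prefixes} are $A_k=\{\sigma(1),\dots,\sigma(k)\}$. For a polynomial $R$, define
\[
\langle R\rangle=\oint Rf^*\,ds=\sum_ic_iR(-r_i),\qquad w(A)=\langle P_A\rangle .
\]
Parts (a) and (b) below restate ideas of He and Zhang (2006, 2008) and Cumani (1982).

\begin{lemma}\label{basic}
Let the model be regular.

(a) For every ordering $\sigma$,
\begin{equation}\label{expand}
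f^*(s)=\sum_{k=0}^{n-1}\frac{w(A_k)}{P_{A_{k+1}}(s)}.
\end{equation}
The ordering is feasible if and only if $w(A_k)\ge0$ for all $k<n$. It then gives exactly one representation.

(b) Moving a faster phase ahead of a slower neighbour preserves feasibility. In particular, the ordering by decreasing rate is feasible.

(c) Let $\sigma$ be feasible, let $k<n$, and let $G$ consist of the $m$ slowest phases in $A_k$. If $G'$ is a set of $m$ phases, each at least as fast as all those in $G$, then $w(A_k)\le\langle P_{A_k\setminus G}P_{G'}\rangle$.
\end{lemma}

\begin{proof}
The functions $1/P_{A_{j+1}}$ form a basis of the strictly proper rational functions with denominator $P_n$. The integral $\oint P_{A_k}/P_{A_{j+1}}$ is one if $j=k$ and zero otherwise. This gives \eqref{expand}. Also $w(A_{n-1})\neq0$, because $-r_{\sigma(n)}$ is a pole, so (a) follows.

Exchanging positions $k$ and $k+1$ alters only $A_k$, and it replaces $w(A_k)$ by
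\begin{equation}\label{swap}
w(A_k)+(r_{\sigma(k+1)}-r_{\sigma(k)})\,w(A_{k-1}).
\end{equation}
This proves (b).

For (c), we may assume by (b) that $A_k$ is listed in decreasing order of rate. Newton interpolation of $P_{G'}$ at the nodes $-r_i$, $i\in G$, gives $P_{A_k\setminus G}P_{G'}=\sum_{l=0}^m\gamma_lP_{A_{k-m+l}}$. Here $\gamma_m=1$, and $\gamma_l\ge0$ by \eqref{HG}. Apply $\langle\cdot\rangle$.
\end{proof}

We shall use two consequences of \eqref{LT} and \eqref{expand}:
\begin{gather}
w(A)=\sum_{j=0}^{n-1}w_jK_j,\qquad K_j=\oint\frac{P_A}{P_{j+1}}\,ds,\label{kernel}\\
c_i=\sum_{k:\,i\in A_{k+1}}\frac{w(A_k)}{\prod_{l\in A_{k+1}\setminus\{i\}}(r_l-r_i)}.\label{res}
\end{gather}
Note that $K_j=0$ for $j>|A|$ and $K_{|A|}=1$.

\subsection{Parameter estimation}

Suppose the data have an $n$-CPH density $f_0$. The global maximisers of the population log-likelihood $\mathcal L(\theta)=\int f_0\log f_\theta$ are the representations of $f_0$. Any other stationary point must be degenerate.

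\begin{theorem}\label{modes}
If $\theta=(\lambda_1,\dots,\lambda_{n-1},\mu_1,\dots,\mu_n)$ is regular, has positive entries, and is a stationary point of $\mathcal L$, then $f_\theta=f_0$.
\end{theorem}

\begin{remark}
The proof counts sign changes, a familiar method for mixtures (Lindsay and Roeder, 1993). An analogous statement for Gaussian mixtures appears in arXiv:2612.34252.
\end{remark}

\begin{proof}
By Lemma~\ref{basic}(a), the $r_i$ and $c_i$, subject to $\sum c_i/r_i=1$, are smooth coordinates near $\theta$. So $f_\theta$ and its parameter derivatives span the space with basis $e^{-r_1t},te^{-r_1t},\dots,e^{-r_nt},te^{-r_nt}$. Locally uniformly in $\theta$, the density is at least a constant times $e^{-t\min r_i}$. The scores are therefore $O(1+t)$, and we may differentiate under the integral. Stationarity gives $\int(f_0-f_\theta)v/f_\theta=0$ for all $v$ in this space.

By Rolle's theorem, a non-zero sum $\sum p_i(t)e^{-x_it}$ with polynomial coefficients has fewer than $\sum(1+\deg p_i)$ real zeros, counted with multiplicity. If $f_0\neq f_\theta$, their difference thus has $m\le2n-1$ sign changes. Some non-zero combination $v$ of the first $m+1$ basis functions vanishes at these $m$ points. They are its only zeros and they are simple. Then $(f_0-f_\theta)v$ has constant sign, a contradiction.
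\end{proof}

\section{The identifiability problem}

\begin{example}
For a generalised Erlang distribution with distinct rates, all $n!$ orderings are feasible. At the other extreme, take $r_1>\dots>r_n$ and weights with $0<w_k<(r_k-r_{k+1})w_{k-1}$, chosen so that the model is regular. By \eqref{swap}, no adjacent exchange is feasible. By Lemma~\ref{basic}(b), the representation is then unique.
\end{example}

Since both extremes occur for every $n$, we ask what is typical. Let $(\lambda_k,\mu_k)$, $k\ge1$, be independent copies of $(\lambda,\mu)$. We assume that this pair has a bounded density with compact support in $(0,\infty)^2$, and that the support of $r=\lambda+\mu$ is an interval $[a,b]$. The \emph{random model of order $n$} keeps the first $n$ phases and sends every departure from phase $n$ to absorption. Thus its total rates are $r_1,\dots,r_n$, and $w_{n-1}=\lambda_1\cdots\lambda_{n-1}r_n$.

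Let $N_n$ be the number of its $n$-CPH representations, and put
\[
\Lambda=E\log\lambda,\qquad u(x)=E\log|r-x|,\qquad u^*=\max_{a\le x\le b}u(x).
\]
Since $r$ has a bounded density, $u$ is continuous on the complex plane. One part of the theorem uses the condition that, for some $\alpha>0$,
\begin{equation}\label{R}
\Pr\{u(r)\ge u^*-t\}=t^{\alpha+o(1)}\quad\text{as }t\downarrow0 .
\end{equation}
We write w.h.p.\ for ``with probability tending to one as $n\to\infty$''. The letters $c,C$ denote positive constants which depend only on the law of $(\lambda,\mu)$ and may change between appearances.

\begin{theorem}\label{main}
The random model is almost surely regular, and the following hold w.h.p.

(a) In every case, $N_n\ge e^{-Cn}\,n!$.

(b) If $\Lambda>u^*$, then
\[
n^{-C}\,n!\le N_n\le n^{-c}\,n!.
\]

(c) If $\Lambda<u^*$, then $N_n\le e^{-cn}\,n!$ when $u(a)<u^*$, and $N_n\le e^{-n^c}\,n!$ when \eqref{R} holds.
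\end{theorem}

\begin{remark}
Condition \eqref{R} holds whenever $r$ has a piecewise polynomial density. In that case $u$ has finitely many maximisers, and on each side of each of them $u^*-u$ vanishes like a power, possibly times a logarithm. If $r$ is uniform, the threshold is
\[
e^{E\log\lambda}=(b-a)/e .
\]
The condition $u(a)<u^*$ holds when the density of $r$ is decreasing, since then $u(a)<u(b)$. This covers a uniformly distributed LoS.
\end{remark}

\begin{remark}
Two uniform permutations are comparable in the strong Bruhat order with probability $\exp\{-\Theta(\log^2n)\}$ (Christo and Michelen, 2026). So in case (b), almost none of the representations can be reached by exchanges that bring faster phases forward, even if exchanges at any distance are allowed.
\end{remark}

\begin{remark}
The idea behind (b) is as follows. If a prefix $A$ is suitably faster than the original prefix, the kernel $K_j$ in \eqref{kernel} is nearly a positive Gaussian one, so $w(A)>0$. A prefix of length $k$ needs a bias of only about $\sqrt k$ phases. This costs a constant factor on each dyadic scale, and hence a power of $n$ overall. A bias in the opposite direction would make the original weights smooth, which they are not. Below the threshold, individual poles dominate the kernel and this mechanism fails.
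\end{remark}

We begin with regularity. Let $\phi_i$ be the value at $-r_i$ of the transform of the model started in phase $i+1$, with $\phi_n=1$. Then
\[
c_i=\{r_i+\lambda_i(\phi_i-1)\}\prod_{l<i}\frac{\lambda_l}{r_l-r_i}.
\]
Fix $r_i$ and the later phases, and let $t<a/2$. The values $\lambda_i\in(0,b)$ for which the first factor has modulus at most $t$ form a set of length at most $4bt/a$. This event therefore has probability at most $Ct$. Regularity follows, and w.h.p.
\begin{equation}\label{reslow}
|c_i|\ge n^{-2}e^{-Ci}\qquad(1\le i\le n).
\end{equation}

\subsection{Proof of part (a)}

Let $F$ be the distribution function of $r$, which is Lipschitz, and put $\delta(x)=\min\{F(x),1-F(x)\}$. By the Dvoretzky--Kiefer--Wolfowitz inequality, w.h.p.\ the empirical distribution function of $r_1,\dots,r_j$ is within $n^{-1/5}$ of $F$ for all $\sqrt n\le j\le n$. We work on this event.

\begin{lemma}\label{block}
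There is $\delta_0>0$ such that the following holds for large $n$. Let $1/\log n\le\delta\le\min\{\delta(x),\delta_0\}$ and $\eps=\delta^{10}$. Then $w(A)>0$ whenever
\[
\{i:r_i>x\}\subseteq A\subseteq\{i:r_i>x-\eps\}.
\]
\end{lemma}

\begin{proof}
Cancel common factors in $P_A/P_{j+1}$. The numerator becomes $R_j=\prod_{i\in A,\,i>j+1}(s+r_i)$, whose roots are below $-x+\eps$. The remaining poles are at least $-x$; let their number be $m_j+1$. If there are none, $K_j=0$. Otherwise \eqref{HG} gives $K_j=E\,R_j^{(m_j)}(Z_j)/m_j!$ with $Z_j\ge-x$. Negative contributions arise only when $Z_j\le-x+\eps$.

At most $C\sqrt\eps\,n$ rates lie within $\sqrt\eps$ of $x$. Hence $(R_j'/R_j)(-x+2\eps)\le Cn/\sqrt\eps$. Also $m_j\ge\delta j/2$ for $j\ge\sqrt n$. By Lemma~\ref{barrier}, there is no negative contribution once $j\ge C\delta^4n$.

For smaller $j$ and $z\in[-x,-x+\eps]$, Cauchy's estimate on a circle of radius $\eps$ gives
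\[
\frac{|R_j^{(m_j)}(z)|}{m_j!}\le\eps^{-j}R_j(-x+4\eps)\le\eps^{-2j-1}P_A(-x+4\eps).
\]
As $w_j\le b^{j+1}$, the negative contributions to \eqref{kernel} total at most
\[
\exp\{C\delta^4\log(1/\delta)\,n\}\,P_A(-x+4\eps).
\]

Now take $j=\lceil\sqrt n\rceil$. Choose a constant $\gamma>0$ such that $F(x-2\gamma\delta)\ge\delta/2$. Some pole is then at least $-x+2\gamma\delta$. With probability $2^{-m_j}$ its weight in $Z_j$ is at least $1/2$, in which case $Z_j\ge-x+\gamma\delta$. Since $|A|\ge\delta n/2$, we have $\deg R_j\ge m_j$. Keeping one term in the product rule for $R_j^{(m_j)}$, and using $w_j\ge c^{j+1}$, we obtain a positive contribution of at least
\[
e^{-C\sqrt n}P_A(-x+\gamma\delta)\ge\exp\{c\delta^2n-C\sqrt n\}\,P_A(-x+4\eps).
\]
This exceeds the negative total when $\delta_0$ is small and $n$ is large.
\end{proof}

Define $x_0$ by $F(x_0)=1-1/\log n$. While $\delta(x_l)\ge1/\log n$, put $x_{l+1}=x_l-\min\{\delta(x_l),\delta_0\}^{10}$. Let $n_l$ be the number of rates in $(x_{l+1},x_l]$. Sort the phases by decreasing rate, and then permute them arbitrarily within each interval. Every prefix is covered by Lemma~\ref{basic}(b) or Lemma~\ref{block}, so $N_n\ge\prod_ln_l!$.

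Put $q_i=(x_l-x_{l+1})/\{2(b-a)\}$ if $r_i\in(x_{l+1},x_l]$. Put $q_i=1/(2n)$ for the remaining phases, of which there are at most $3n/\log n$. A multinomial probability is at most one, so $\prod_l n_l!\ge n!\prod_iq_i$. For phases of the first kind, $q_i\ge c\,\delta(r_i)^{10}$. The $\delta(r_i)$ are independent and uniform on $[0,1/2]$. Hence $\prod_iq_i\ge e^{-Cn}$ w.h.p. \qed

\subsection{A smoothing lemma}

In this and the next two subsections, $\Lambda>u^*$.

The function $\exp\{E\log(s+r)\}$ is holomorphic off $[-b,-a]$ and has modulus $e^{u(-s)}$. The set $\Omega=\{s:u(-s)>u^*\}\cup\{\infty\}$ avoids this segment, and it is connected by the maximum principle. The function maps $\Omega$ properly onto $\{|z|>e^{u^*}\}\cup\{\infty\}$. It has a single simple pole, so it is a conformal bijection. We may therefore define a $2\pi\ii$-periodic function $s(t)$ by
\[
\exp\{E\log(s(t)+r)\}=e^{\Lambda+t},\qquad\re t>u^*-\Lambda .
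\]
For real $t$ we have $s(t)>-a$ and $s'(t)>0$. Write $s_0=s(0)$.

Fix $\xi_0>0$ with $3\xi_0<\Lambda-u^*$. Let $\mathcal H$ be the real Hilbert space of $2\pi\ii$-periodic holomorphic functions on $|\re t|<2\xi_0$ which are real on the real axis, with the $L^2$ area norm over one period. This norm controls any fixed number of derivatives uniformly on $|\re t|\le\xi_0$. For $x\in[a,b]$, define
\[
Y_x(t)=\log\{(s(t)+x)e^{-\Lambda-t}\},
\]
using the branch that vanishes as $\re t\to\infty$. The map $x\mapsto Y_x\in\mathcal H$ is Lipschitz, and $EY_r=0$. Let $\mathcal C\subset\mathcal H$ be the segment joining $Y_b$ to $-Y_a$.

\begin{lemma}\label{peak}
Every $h\in\mathcal C$ satisfies $h'(0)\le-c$ and $\re h(\ii y)\le h(0)-cy^2$ for $|y|\le\pi$.
\end{lemma}

\begin{proof}
It suffices to treat the endpoints of $\mathcal C$. Put $v(x)=1/(s_0+x)$. The derivative $Y_x'(0)=s'(0)v(x)-1$ is strictly decreasing in $x$ and has mean zero at $x=r$. This proves the first claim.

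Let $\zeta=s(\ii y)-s_0$. By conformality, $|\zeta|\ge c|y|$. With $g(x)=2\re\zeta+v(x)|\zeta|^2$,
\[
\re Y_x(\ii y)-Y_x(0)=\tfrac12\log\{1+v(x)g(x)\}=\omega(x)g(x).
\]
Here $c\le\omega\le C$, because $1+vg=|s(\ii y)+x|^2v^2$ is bounded away from zero and infinity. Taking expectations at $x=r$ gives $2\re\zeta=-\bar v|\zeta|^2$, where $\bar v=E(\omega v)/E\omega$ lies in $[v(b)+c,v(a)-c]$. Hence $g(b)\le-c|\zeta|^2$ and $g(a)\ge c|\zeta|^2$.
\end{proof}

The next proof uses the saddle-point approach to positivity of coefficients of large powers; see De Angelis (2003).

\begin{lemma}\label{smooth}
Let $q$ be a real polynomial with $q(s_0)>0$. There are $\eps,\beta,V_0>0$, depending only on $q$ and the law, with the following property. Let $x_1,\dots,x_{k+1},y_1,\dots,y_k\in[a,b]$, $V\ge V_0$ and $h\in\mathcal C$ satisfy
\begin{gather}
\Big\|\sum_{i\le k}(Y_{y_i}-Y_{x_i})-Vh\Big\|\le\eps V,\label{H1}\\
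\Big\|\sum_{k-d<i\le k}Y_{x_i}\Big\|\le\eps(V+d)\qquad(0\le d\le k).\label{H2}
\end{gather}
Put $X_j=\prod_{i\le j}(s+x_i)$, $R=\prod_{i\le k}(s+y_i)$ and
\[
\kappa_d=\frac{X_{k-d}(s_0)}{R(s_0)}\oint\frac{qR}{X_{k-d+1}}\,ds\qquad(0\le d\le k).
\]
Then $\kappa_d\ge-e^{-\beta(V+d)}$ for every $d$, and $\kappa_d\ge e^{-\beta V/4}$ for some $d\le\min(k,CV)$.
\end{lemma}

\begin{proof}
Let $\psi(t)=\sum_{i\le k}Y_{y_i}(t)-\sum_{i\le k-d}Y_{x_i}(t)+td$. By \eqref{H1} and \eqref{H2},
\[
\psi(t)=Vh(t)+td+\mathcal E(t),\qquad\|\mathcal E\|\le2\eps(V+d).
\]
Substituting $s=s(t)$ gives, for any real $\xi$ with $|\xi|\le\xi_0$,
\[
\kappa_d=\frac1{2\pi}\int_{-\pi}^{\pi}\Phi(\xi+\ii y)\,e^{\psi(\xi+\ii y)-\psi(0)}\,dy,\qquad
\Phi(t)=\frac{q(s(t))s'(t)}{s(t)+x_{k-d+1}}.
\]
The function $y\mapsto\re\{h(\xi+\ii y)-h(\ii y)\}$ is even, with second derivative $O(|\xi|)$. By Lemma~\ref{peak} we can fix $\xi_1\in(0,\xi_0)$ such that, for $|\xi|\le\xi_1$, the value $\Phi(\xi)$ is bounded below by a positive constant and
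\begin{equation}\label{peak2}
\re h(\xi+\ii y)\le h(\xi)-cy^2\qquad(|y|\le\pi).
\end{equation}
Put $\nu=-h'(0)\in[c,C]$. We choose $\gamma>0$ small, then $\eps$ small, and then $V_0$ large.

Suppose first that $|d-\nu V|>\gamma V$. Take $\xi=-\gamma^2\operatorname{sign}(d-\nu V)$. Then
\[
V\{h(\xi)-h(0)\}+\xi d\le-\gamma^2|d-\nu V|+C\gamma^4V\le-3\beta(V+d),
\]
where $\beta>0$ depends on $\gamma$ but not on $\eps$. Together with \eqref{peak2}, this gives $|\kappa_d|\le e^{-\beta(V+d)}$.

Suppose next that $|d-\nu V|\le\gamma V$. The first three derivatives of $\psi/V$ are bounded, and $|\psi'(0)|\le(\gamma+C\eps)V$. Since $\re\mathcal E(\xi+\ii y)$ is even in $y$, \eqref{peak2} gives
\[
\re\psi(\xi+\ii y)\le\psi(\xi)-cVy^2,\qquad\psi''(\xi)\ge cV\qquad(|\xi|\le\xi_1,\ |y|\le\pi).
\]
So $\psi'$ has a zero $\xi\in(-\xi_1,\xi_1)$. Laplace's method at this point yields
\[
\kappa_d=\{\Phi(\xi)+o(1)\}\frac{e^{\psi(\xi)-\psi(0)}}{\sqrt{2\pi\psi''(\xi)}}>0 .
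\]
The error is uniform as $V\to\infty$, by the bounds just stated. For $d=\lfloor\nu V\rfloor$, convexity gives $\psi(\xi)-\psi(0)\ge-\xi_1|\psi'(0)|\ge-C(\eps V+1)$. Hence $\kappa_d\ge e^{-\beta V/4}$.

It remains to check that $\nu V\le k$. Taking $d=k$ in the definition of $\psi$ gives
\[
ck\le s'(0)R'(s_0)/R(s_0)=\psi'(0)\le k-\nu V+C\eps(V+k).
\]
This implies $\nu V\le k$ for small $\eps$.
\end{proof}

Finally, put $S_j=\log\{w_j/P_j(s_0)\}$. Up to a bounded term, $S_j$ equals $\sum_{i\le j}\log\{\lambda_i/(s_0+r_i)\}$. By the choice of $s_0$, this is a centred random walk with bounded steps.

\subsection{Proof of the lower bound in part (b)}

\step{1} \emph{A sufficient condition.} Let $|A|=k<n$. Apply Lemma~\ref{smooth} with $q=1$, $x_i=r_i$, and the rates in $A$ as the $y_i$. By \eqref{kernel}, $w(A)=P_A(s_0)\sum_d\kappa_de^{S_{k-d}}$. Suppose that \eqref{H1} and \eqref{H2} hold, and also
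\begin{equation}\label{H3}
|S_{k-d}-S_k|\le\eps(V+d)\qquad(0\le d\le k).
\end{equation}
After decreasing $\eps\le1$ and increasing $V_0$, we get
\[
\frac{w(A)}{P_A(s_0)e^{S_k}}\ge e^{-\beta V/4-C\eps V}-\sum_{d\ge0}e^{-(\beta-\eps)(V+d)}>0 .
\]

Fix this $\eps$. Choose $\eta\in(0,(b-a)/2)$ such that $\|Y_x-Y_{x'}\|\le\eps/8$ when $|x-x'|\le\eta$. Call phase $i$ \emph{fast} if $r_i>b-\eta$, and \emph{slow} if $r_i<a+\eta$. Let $p_F,p_S>0$ be the probabilities of these events, and set
\[
W_i=\big(Y_{r_i},\ \mathbf 1\{i\text{ fast}\}-p_F,\ \mathbf 1\{i\text{ slow}\}-p_S\big).
\]
Let $M$ be a large integer. We call an event for the rates \emph{likely} if the lower limit of its probability, as $n\to\infty$, tends to one as $M\to\infty$. The constants $c,C$ will not depend on $M$.

\step{2} \emph{Orderings with moderate fluctuations.} Put $\ell_j=2^jM$, and let $J$ be the largest index with $\ell_J\le n/2$. Let $I_j$ be the block of positions $(\ell_{j-1},\ell_j]$, for $1\le j\le J$, with $I_J$ extended to end at $\lfloor n/2\rfloor$. Let $I_j'=n+1-I_j$ be its mirror image.

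Prescribe fast phases for the first $M$ positions and slow phases for the last $M$. Let $\tau$ be a completion to a full ordering. Let $z_j$ be the least positive integer such that every sum of the $W_i$, or of the $W_{\tau(i)}$, over a subinterval of $I_j$ or $I'_j$ has norm at most $z_j\sqrt{\ell_j}$. Call $\tau$ \emph{tame} if
\[
z_j\le\ell_j^{1/4}\ \text{ for all }j,\qquad\sum_jz_j^2\le CJ .
\]
For a suitable $C$, it is likely that at least half of the completions are tame, whatever the prescribed ends.

To see this, consider first the sums of the $W_i$. By \eqref{pin}, their normalised maxima have bounded fourth moments. They are independent in $j$, so Markov's and Chebyshev's inequalities make both requirements likely. It is also likely that $\|\sum_{i\le n}W_i\|\le M^{1/8}\sqrt n$.

Now fix such rates, and choose $\tau$ uniformly. The centred partial sums $T_k$ of a sample without replacement from $N=n-2M$ vectors make $T_k/(N-k)$ a martingale. Each block has length at most $N/2$. By Doob's inequality, the normalised maximum for $W_{\tau(i)}$ on block $j$ has second moment at most $C(1+M^{1/4}\ell_j/n)$. Markov's inequality proves the claim for large $M$ and $n$.

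Tame completions have at most $2^{CJ}$ possible vectors $(z_j)$. Fix one vector shared by at least $e^{-CJ}(n-2M)!$ of them.

\step{3} \emph{Introducing a bias.} For $j<J$, put $m_j=\lceil4\eps^{-1}z_{j+1}\sqrt{\ell_{j+1}}\rceil$. In each retained completion, choose $m_j$ slow phases in $I_j$ and $m_j$ fast phases in $I_j'$. Exchange them, pairing them in order of position. Do this for every $j<J$, and call the result $\sigma$.

Write $e_j=z_j\sqrt{\ell_j}+m_j$, so that $e_j\le C\ell_j^{3/4}$. At scale $j$, the number of choices is at least
\[
\binom{\lfloor p_S|I_j|-e_j\rfloor}{m_j}\binom{\lfloor p_F|I_j|-e_j\rfloor}{m_j}.
\]
To recover $\tau$ from $\sigma$, one specifies $m_j$ fast phases in $I_j$ and $m_j$ slow phases in $I_j'$. The number of ways is at most the same expression with $+e_j$ in place of $-e_j$. For large $M$, the ratio of the two expressions is at least
\[
(1-Ce_j/\ell_j)^{2m_j}\ge\exp\{-C(z_j^2+z_{j+1}^2)\}.
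\]
By double counting, each choice of ends produces at least $e^{-CJ}(n-2M)!$ distinct orderings $\sigma$.

\step{4} \emph{Prefixes with $M\le k\le n-M$.} It is likely that the sums of the $Y_{r_i}$ over the first $M$ and over the last $M$ indices have norm at most $M^{3/4}$. Let $M\le k\le n/2$, and let $m$ count the exchanged positions up to $k$. Put
\[
V=M+2m,\qquad Vh=(M+m)Y_b-mY_a .
\]
Then $h\in\mathcal C$. Let $I_j$ contain $k$, with $j=1$ if $k=M$. Since $m\ge\sum_{l<j}m_l$, the left side of \eqref{H1} is at most
\[
\frac{\eps V}8+M^{3/4}+2\sum_{l\le j}z_l\sqrt{\ell_l}\le\frac{\eps V}8+CM^{3/4}+\frac{\eps m}2\le\eps V .
\]
The definition of $m_l$ also gives $V\ge\sqrt k$.

For $k>n/2$, the sum in \eqref{H1} equals $\sum_{i>k}(Y_{r_i}-Y_{r_{\sigma(i)}})$. The same argument applies with $m$ counting the exchanged positions after $k$, and with $Vh=mY_b-(M+m)Y_a$. It gives $V\ge\sqrt{n-k}$.

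Put $v_k=\min(k,n-k)^{1/2}$. By \eqref{pin}, the probability that \eqref{H2} or \eqref{H3} fails at $(k,d)$, with $v_k$ in place of $V$, is at most $Ce^{-c(v_k+d)}$. It is therefore likely that both hold for all $d$ and all $M\le k\le n-M$. Step 1 now gives $w(A_k)>0$ throughout this range.

\step{5} \emph{The ends.} Choose $D>M$ large, and then $\eta'\le\eta$ small, both depending on $M$. Require the first $M$ prescribed phases to have rates above $b-\eta'$, and the last $M$ to have rates below $a+\eta'$. For small enough $\eta'$, it is likely that the first $M$ and the last $D$ original rates all lie in $(a+\eta',b-\eta')$.

For $k<M$, the roots of $P_{A_k}$ lie to the left of $-r_1,\dots,-r_{k+1}$. By \eqref{HG}, every $K_j$ is non-negative, so $w(A_k)\ge0$.

For $n-M<k<n$, write
\[
\frac{P_{A_k}}{P_{j+1}}=\frac{\prod_{j+1<i\le n}(s+r_i)}{\prod_{i\notin A_k}(s+r_i)}.
\]
By \eqref{HG}, $K_j\ge0$ for $j\ge n-D$. Also $K_k=1$. For $j<n-D$, integrate along the curve $s(-\xi_0+\ii y)$, on which $E\log|s+r|=\Lambda-\xi_0$. Apply \eqref{pin} to the terminal sums of the $Y_{r_i}$ and of the $\log\lambda_i-\Lambda$. With probability tending to one as $D\to\infty$, uniformly in $n$, this gives
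\[
w_j|K_j|\le C_M\,w_k\,e^{-\xi_0(n-j)/2}\qquad(j<n-D),
\]
where $C_M$ depends only on $M$ and the law. For large $D$ these bounds sum to less than $w_k$. Hence $w(A_k)>0$.

All the orderings constructed are therefore feasible. W.h.p.\ there are at least $c_Mn^{2M}$ choices of ends, for some $c_M>0$. As $J\le\log_2n$, it is likely that
\[
N_n\ge c_Mn^{2M}e^{-CJ}(n-2M)!\ge n^{-C}n!.
\]
The last event does not depend on $M$, so it holds w.h.p. \qed

\subsection{Proof of the upper bound in part (b)}

\step{1} \emph{Good scales.} For $k\le n-3$,
\[
\log\frac{w_{k+1}}{w_k(s_0+r_{k+1})}=\log\frac{\lambda_{k+1}}{s_0+r_{k+1}}+\log\frac{\mu_{k+2}}{\mu_{k+1}} .
\]
This variable is centred and not constant. So there are $\eta,p_0>0$ such that $w_{k+1}\le(s_0+r_{k+1}-2\eta)w_k$ with probability at least $p_0$. With $q(s)=s-s_0+\eta$, this inequality says that
\begin{equation}\label{rough}
\langle qP_k\rangle\le-\eta w_k .
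\end{equation}

Let $J=\lfloor\frac18\log_2n\rfloor$, and consider the scales $k=2^j$ with $J/2\le j\le J$. The events \eqref{rough} are independent across these scales. W.h.p.\ at least $p_0J/3$ of them occur.

Consider the centred vectors $(Y_{r_i},\log\{\lambda_i/(s_0+r_i)\})$. For $1\le l\le\lceil\log_2n\rceil$, let $2^{l/2}Z_l$ be the largest norm of their partial sums within $(2^{l-1},2^l]$. The $Z_l$ are independent, and $Ee^{Z_l}\le C$ by \eqref{pin}. Thus $\sum_lZ_l\le CJ$ with probability at least $1-e^{-J}$. On this event, $\sum_l2^{-|l-j|/4}Z_l\le C$ for all but $p_0J/12$ values of $j$.

At each remaining scale $k=2^j$, the sum of the first $i$ vectors has norm at most $C\sqrt k\,(1+i/k)^{3/4}$ for every $i\le n$. Moreover, \eqref{LT} gives $f^*(s_0+k^{-1/2})\le C\sum_ie^{S_i-ci/\sqrt k}$. Consequently, for a constant $B$,
\begin{equation}\label{good}
\Big\|\sum_{i\le k}Y_{r_i}\Big\|\le B\sqrt k,\qquad S_k\ge-B\sqrt k,\qquad f^*(s_0+k^{-1/2})\le e^{B\sqrt k}.
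\end{equation}
Call a scale \emph{good} if \eqref{rough} and \eqref{good} hold. W.h.p.\ there are at least $p_0J/4$ good scales.

\step{2} \emph{An obstruction.} Let $k$ be good, and put $V=B_1\sqrt k$ for a large constant $B_1$. Take $x_i=r_{\sigma(i)}$, $y_i=r_i$ and $h=Y_b$ in Lemma~\ref{smooth}, with $q$ as above. We claim that $\sigma$ is infeasible if \eqref{H1} and \eqref{H2} hold.

Suppose $\sigma$ were feasible. Every term of \eqref{expand} is then non-negative at $s=s_0+k^{-1/2}$. Hence
\[
0\le w(A_i)/X_i(s_0)\le e^{(B+C)\sqrt k}\qquad(i\le k).
\]
By \eqref{expand} and Lemma~\ref{smooth},
\[
\langle qP_k\rangle=w(A_{k+1})+P_k(s_0)\sum_{d=0}^k\kappa_d\frac{w(A_{k-d})}{X_{k-d}(s_0)}
\ge-CP_k(s_0)e^{(B+C-\beta B_1)\sqrt k}.
\]
However, \eqref{rough} and \eqref{good} give $\langle qP_k\rangle\le-\eta P_k(s_0)e^{-B\sqrt k}$. For large $B_1$ these are incompatible.

\step{3} \emph{The obstruction is rarely avoided.} Condition on the rates, and choose $\sigma$ uniformly. W.h.p.\ the empirical law of $r_1,\dots,r_n$ is within $n^{-1/3}$ of the law of $r$ in the 1-Wasserstein distance. Sampling $2^J\le n^{1/8}$ phases with replacement gives a repetition with probability at most $n^{-3/4}$. So we can couple $\sigma$ with independent copies $r_i'$ of $r$ such that
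\[
\sum_{i\le2^J}|r_{\sigma(i)}-r'_i|\le1
\]
except with probability $O(n^{-1/5})$. Outside a further event of probability $e^{-n^c}$, \eqref{pin} shows that \eqref{H2} holds at all our scales.

Apply the argument of Step 1 to the $Y_{r_i'}$, with $B$ large enough. Except with probability $e^{-J}$, at least $p_0J/6$ good scales satisfy
\[
\Big\|\sum_{i\le k/2}Y_{r'_i}\Big\|\le B\sqrt k .
\]
Whether a scale has this property is known before the block $(k/2,k]$ is sampled. If $\eps B_1\ge2B+2$, then at such a scale \eqref{H1} follows from
\begin{equation}\label{hit}
\Big\|k^{-1/2}\sum_{k/2<i\le k}Y_{r_i'}+B_1Y_b\Big\|<1 .
\end{equation}

By the central limit theorem in $\mathcal H$, the normalised sum converges to a centred Gaussian vector. Its support is the closed linear span of $\{Y_x:a\le x\le b\}$, which contains $-B_1Y_b$. So \eqref{hit} has probability at least some $p_1>0$ for all large $k$, independently of earlier blocks. Revealing the blocks in turn gives
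\[
\frac{N_n}{n!}\le O(n^{-1/5})+e^{-J}+(1-p_1)^{p_0J/6}\le n^{-c}.
\]
This completes part (b). \qed

\subsection{Proof of part (c)}

Now $\Lambda<u^*$. Write $u_i=u(r_i)$. We shall choose a tolerance $\Delta$ with $n^{1/2+c}\le\Delta\le n$. Call $\sigma$ \emph{typical} if
\begin{equation}\label{typ}
\Big|\sum_{l\in A_k\setminus\{i\}}\log|r_l-r_i|-ku_i\Big|\le\Delta\qquad\text{for all }i,k\le n.
\end{equation}
The variables $\log|r-x|$ have exponential tails, uniformly in $x\in[a,b]$. Conditioning on $r_i$ and applying Bernstein's inequality, we see that a fixed ordering is atypical with probability at most $e^{-c\Delta^2/n}$. So w.h.p.\ the identity is typical, and by Markov's inequality the fraction of atypical orderings is at most $e^{-c\Delta^2/n}$. Also, w.h.p.\ $|\log w_j-j\Lambda|\le\Delta$ for all $j$.

Call $i$ a \emph{witness} if $i\le\Delta$ and $u_i\ge u^*-\Delta/n$. Fix $\delta\in(0,1/2]$. Suppose that a typical feasible ordering satisfies
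\begin{equation}\label{small}
w(A_k)\le e^{ku^*-B\Delta}\qquad\text{for }(1-\delta)n\le k<n,
\end{equation}
where $B$ is a large constant. If a witness $i$ had position beyond $(1-\delta)n+1$, then \eqref{res} and \eqref{typ} would give $|c_i|\le Cne^{-(B-2)\Delta}$. This contradicts \eqref{reslow}. If there are $m_0$ witnesses, the fraction of orderings which keep all of them out of those positions is at most $(1-\delta/2)^{m_0}$. It remains to prove \eqref{small} outside a small set of orderings, and to count the witnesses.

\medskip\noindent\emph{The case $u(a)<u^*$.} Choose a real $s_1>-a$ with $\Lambda<u(-s_1)<u^*$. By \eqref{LT} and the strong law, $f^*(s_1)$ is almost surely bounded in $n$. For feasible $\sigma$, \eqref{expand} gives
\[
w(A_k)\le f^*(s_1)P_{A_{k+1}}(s_1).
\]
By \eqref{pin} and Markov's inequality, w.h.p.\ the right side is at most $e^{ku^*-cn}$ for all $k\ge n/2$, outside an exponentially small fraction of orderings. So \eqref{small} holds with $\delta=1/2$ and $\Delta$ a small multiple of $n$. Since $u$ is continuous and $r$ has support $[a,b]$, there are w.h.p.\ at least $cn$ witnesses. Hence $N_n\le e^{-cn}n!$.

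\medskip\noindent\emph{The case where \eqref{R} holds.} Here we use Lemma~\ref{basic}(c) to cancel the dominant poles. Put $\rho=\max\{1/2,\alpha/(1+\alpha)\}$, so that
\[
0\le\rho(1+\alpha)-\alpha<1-\rho .
\]
For a small $\eps>0$, let
\[
\Delta=n^{\rho+\eps},\qquad T=n^{\rho+2\eps},\qquad G'=\{i\le T:u_i\ge u^*-T/n\}.
\]
By \eqref{R}, w.h.p.\ there are at least $n^\eps$ witnesses, and $m=|G'|\le n^{1-\rho-4\eps}$.

Call phase $i$ \emph{very slow} if $F(r_i)\le n^{-\rho-3\eps}$. W.h.p.\ there are at least $\frac12n^{1-\rho-3\eps}$ such phases, and none has index at most $T$. Also, w.h.p.\ any two rates differ by at least $n^{-3}$. All but a fraction $e^{-n^c}$ of the orderings have at least $m$ very slow phases in their first half.

Take such an ordering, typical and feasible, and let $k\ge(1-\delta)n$. The set $G$ of the $m$ slowest phases in $A_k$ consists of very slow phases, so Lemma~\ref{basic}(c) applies. Since $P_{G'}(-r_i)=0$ for $i\in G'$, it gives
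\[
w(A_k)\le\sum_{i\notin G'}\big|c_i\,P_{A_k\setminus G}(-r_i)P_{G'}(-r_i)\big|
\le(Cn^3)^m\sum_{i\notin G'}|c_i|\,e^{ku_i+\Delta}.
\]
Formula \eqref{res} for the identity ordering gives $|c_i|\le Cne^{2\Delta}\max_{i\le j\le n}e^{j(\Lambda-u_i)}$. As $m\log n=o(\Delta)$,
\[
\log w(A_k)\le C\Delta+\max_{i\notin G'}\ \max_{i\le j\le n}\{ku_i+j(\Lambda-u_i)\}.
\]

Let $g=(u^*-\Lambda)/2$. If $u_i\ge u^*-g$, the expression in braces is at most $ku_i-gi$. This is at most $ku^*-cT$, because $i>T$ or $u_i<u^*-T/n$. If $u_i<u^*-g$, the expression is at most $k\max(u_i,\Lambda)+C\delta n$. For small $\delta$, this is at most $ku^*-cn$. Since $T/\Delta\to\infty$, \eqref{small} follows. Hence $N_n\le e^{-n^c}n!$, and Theorem~\ref{main} is proved. \qed

\section{Construction of all equivalent representations}

For a given regular model, the representations can be listed without examining all $n!$ orderings and without solving non-linear equations. We use the reverse search principle of Avis and Fukuda (1996).

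\medskip\noindent\textbf{Algorithm 1.}
\step{1} Compute the weights in \eqref{LT}. Sort the rates into decreasing order by adjacent exchanges, updating the weights by \eqref{swap}.
\step{2} Output the representation with the current rates $x_1,\dots,x_n$ and weights $w_0,\dots,w_{n-1}$.
\step{3} Find each $k<n$ such that $x_k>x_{k+1}$, the sequence $x_1,\dots,x_{k-1},x_{k+1}$ is decreasing, and $w_k\ge(x_k-x_{k+1})w_{k-1}$. For each such $k$, exchange positions $k$ and $k+1$ using \eqref{swap}, apply Steps 2 and 3 recursively, and undo the exchange.

\medskip
Define the parent of an unsorted ordering by exchanging its first increasing adjacent pair. By Lemma~\ref{basic}(b), this makes the feasible orderings into a tree rooted at the sorted one. Step 3 finds exactly the children of the current ordering, so each representation is output once. After $O(n^2)$ arithmetic operations for sorting, the cost is $O(n)$ operations per representation. This is of the same order as the size of the output.

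\begin{example}
Example 6 of Rizk, Burke and Walsh (2019) has total rates $(1,\,0.447,\,0.446,\,0.151)$ and progression rates $(0.965,\,0.435,\,0.120)$. It is reported there to have a unique representation. Algorithm 1 finds exactly one more. This has total rates $(1,\,0.446,\,0.447,\,0.151)$ and progression rates $(0.965,\,0.434,\,0.0522/0.434)$.
\end{example}

\section{Discussion}

A typical large Coxian model has $n!\,e^{-O(n)}$ representations, so choosing one by inspection does not scale. Above the threshold the ambiguity is nearly total. Any set of orderings of relative size $n^{-\omega(1)}$ contains a vanishing fraction of the representations. For instance, Kendall's rank correlation between a fixed and a uniform ordering exceeds $t$ in modulus with probability at most $2e^{-cnt^2}$. So w.h.p.\ almost every representation has rank correlation $O(\sqrt{\log n/n})$ with the true order of the phases, although it fits the data exactly as well.

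Theorem~\ref{main} is asymptotic, while Theorem~\ref{modes} and Algorithm 1 apply at every order. We have not treated the critical case $\Lambda=u^*$, or stationary points that are irregular or lie on the boundary. Above the threshold, we do not know whether $\log(n!/N_n)/\log n$ converges. When $\Lambda<u(a)=u^*$, the exact order of $\log(n!/N_n)$ also remains open.

\begin{thebibliography}{99}
\bibitem{AF} Avis, D. and Fukuda, K. (1996). Reverse search for enumeration. \emph{Discrete Appl. Math.} 65, 21--46.
\bibitem{B} Boretsky, J., Cornejo, A., Hodges, R., Horn, P., Lesnevich, N. and McAllister, T. (2026). Comparability in Bruhat orders. arXiv:2601.21158.
\bibitem{CM} Christo, N. and Michelen, M. (2026). Comparability of random permutations in the strong Bruhat order. arXiv:2602.16625.
\bibitem{Cox} Cox, D. R. (1955). A use of complex probabilities in the theory of stochastic processes. \emph{Proc. Cambridge Philos. Soc.} 51, 313--319.
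\bibitem{Cu} Cumani, A. (1982). On the canonical representation of homogeneous Markov processes modelling failure-time distributions. \emph{Microelectron. Reliab.} 22, 583--602.
\bibitem{DA} De Angelis, V. (2003). Asymptotic expansions and positivity of coefficients for large powers of analytic functions. \emph{Int. J. Math. Math. Sci.} 2003, 1003--1025.
\bibitem{EM} \emph{Global convergence of EM for univariate Gaussian mixtures with free weights} (2026). arXiv:2612.34252.
\bibitem{HZ1} He, Q.-M. and Zhang, H. (2006). Spectral polynomial algorithms for computing bi-diagonal representations for phase type distributions and matrix-exponential distributions. \emph{Stoch. Models} 22, 289--317.
\bibitem{HZ2} He, Q.-M. and Zhang, H. (2008). An algorithm for computing minimal Coxian representations. \emph{INFORMS J. Comput.} 20, 179--190.
\bibitem{LR} Lindsay, B. G. and Roeder, K. (1993). Uniqueness of estimation and identifiability in mixture models. \emph{Canad. J. Statist.} 21, 139--147.
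\bibitem{MSS} Marcus, A. W., Spielman, D. A. and Srivastava, N. (2022). Finite free convolutions of polynomials. \emph{Probab. Theory Related Fields} 182, 807--848.
\bibitem{OC} O'Cinneide, C. A. (1989). On non-uniqueness of representations of phase-type distributions. \emph{Stoch. Models} 5, 247--259.
\bibitem{Pi} Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1679--1706.
\bibitem{RBW} Rizk, J., Burke, K. and Walsh, C. (2019). On the non-uniqueness of representations of Coxian phase-type distributions. arXiv:1901.03849.
\bibitem{TH} Telek, M. and Horv\'ath, G. (2007). A minimal representation of Markov arrival processes and a moments matching method. \emph{Perform. Eval.} 64, 1153--1168.
\end{thebibliography}
\end{document}
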